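# A RANDOMIZED CONJUGATE GRADIENT METHOD WITH SUFFICIENT DESCENT AND ALMOST SURE SECOND-ORDER CONVERGENCE UNDER CAPPED WOLFE LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dong, He, Kong and Li proved that their DHS conjugate gradient method drives the gradient to zero under the Wolfe line search. We obtain a second-order conclusion by adding occasional, slightly randomized restarts. For functions that are bounded below and have a Lipschitz gradient, the new method keeps the sufficient descent condition and $\lim\|g_k\|=0$. If the Wolfe steplengths are capped by an arbitrary constant, then for every $C^2$ function with a bounded level set, almost surely all cluster points satisfy the second-order necessary conditions. Without the cap, convergence to a strict saddle has probability zero, and the statement on all cluster points holds under an additional Łojasiewicz inequality. The method uses no Hessian information and no Lipschitz constant. Where the gradient is exactly zero, a small random displacement replaces the line search. Examples show that the DHS method can converge to a strict saddle from an open set of starting points, and that the cap cannot simply be omitted.

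**Keywords:** conjugate gradient method; sufficient descent condition; second-order stationary point; strict saddle; Wolfe line search

**2010 MR Subject Classification:** 90C30; 90C26; 65K10

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is smooth and possibly nonconvex, and only $f$ and $g=\nabla f$ can be evaluated. Write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A conjugate gradient (CG) method takes steps

$$x_{k+1}=x_k+\alpha_kd_k\tag{1.2}$$

along directions whose basic form is

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1.3}$$

The steplength is usually subject to the Wolfe conditions

$$f(x_k+\alpha_kd_k)\le f_k+\rho\alpha_kg_k^Td_k,\tag{1.4}$$

$$g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k,\tag{1.5}$$

with $0<\rho<\sigma<1$.

The classical theorems for nonconvex functions, such as those of Gilbert and Nocedal [1] and Hager and Zhang [2], give $\liminf\|g_k\|=0$. Dong, He, Kong and Li [3] modified a formula of Yao, Wei and Huang [4] and obtained the three-term DHS method. They proved that it satisfies the sufficient descent condition. They also proved that $\lim\|g_k\|=0$ for all Wolfe steplengths when the level set is bounded and the gradient is Lipschitz [3, Theorem 3.3]. Later work on restarted CG methods added iteration bounds of order $\varepsilon^{-2}$; see [5–7].

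These are first-order results. They allow convergence to a *strict saddle*, by which we mean a stationary point near which $f$ is $C^2$ and at which the Hessian has a negative eigenvalue. A strict saddle may be degenerate and need not be isolated.

For other methods, three approaches to excluding strict saddles are known.

The first measures curvature, through Hessians or Hessian-vector products [8, 9] or through quadratic models built from additional evaluations [10].

The second chooses $x_1$ at random and applies a stable manifold theorem. It covers gradient descent and the heavy ball method with fixed parameters [11, 12]. The closest result with a line search is due to Muşat and Boumal [13], who treat gradient descent with a modified Armijo backtracking whose steplength is eventually constant. These results exclude strict saddles as limits of the whole sequence.

The third injects noise. Pemantle [14] considers noise at every iteration with vanishing steplengths. Jin et al. [15] perturb the iterate only when the gradient is small. They obtain complexity bounds, with parameters tuned to the target accuracy and to the Lipschitz constants of the gradient and the Hessian.

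The Wolfe conditions leave a whole set of admissible steplengths, so they define no map to which a stable manifold theorem applies. In fact, a random starting point does not protect the DHS method (Proposition 4.1). This leads to the following question:

*Can the strong convergence theorem of [3] be raised to second order without measuring curvature, and without prescribing how a steplength is selected from the admissible ones?*

We answer it with a method called RDHS. It retains the conclusions of [3], with boundedness of the level set weakened to $\inf f>-\infty$. From every nonstationary starting point and for all $0<\rho<\sigma<1$, it has the following further properties with probability one.

1. Suppose that the steplengths are capped by an arbitrary constant, as in the line search of Moré and Thuente [16]. Then no cluster point is a strict saddle. If $f$ is $C^2$ and the level set is bounded, then
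$$\lim_{k\to\infty}\|g_k\|=0\quad\text{and}\quad\liminf_{k\to\infty}\lambda_{\min}(\nabla^2f(x_k))\ge0 .$$
2. With uncapped Wolfe steps, the iterates do not converge to a strict saddle. If $f$ is real analytic and the level set is bounded, they converge to a second-order stationary point.
3. If $f$ is $C^2$, the level set is bounded and its stationary points are nondegenerate, the iterates converge R-linearly to a local minimizer. Only $O((\log\log(1/\varepsilon))^2)$ directions differ from the DHS formula before $\|g_k\|<\varepsilon$. The constant in this bound depends on the run.

To our knowledge, these are the first second-order guarantees for a nonlinear CG method with Wolfe steps that does not measure curvature. They are asymptotic, and we do not claim a complexity bound of the kind proved in [9, 15].

The idea of randomizing only when the gradient is small comes from [15]. Our main tool is an indefinite quadratic form in the spirit of Chetaev's instability theorem [17, Theorem 4.3]. We construct it on the space of gradients, in such a way that one form serves for all admissible steps.

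Section 2 states the method and its algebraic properties. Section 3 contains the convergence analysis. Section 4 gives two examples that delimit the results.

## 2 A Randomized CG Method and Its Properties

Let $\lambda>1$ and $\varepsilon_1>0$. The direction of [3] is

$$d_k^{DHS}=\begin{cases}-g_k,& k=1\ \text{ or }\ d_{k-1}^Ty_{k-1}\le\varepsilon_1\|d_{k-1}\|\|y_{k-1}\|,\\ -g_k+\beta_kd_{k-1}+\varphi_kg_{k-1},&\text{otherwise},\end{cases}\tag{2.1}$$

where

$$\beta_k=\frac{g_k^T\bar y_{k-1}}{D_k},\qquad \varphi_k=\frac{g_k^Td_{k-1}}{D_k}\cdot\frac{\|g_k\|}{\|g_{k-1}\|},\tag{2.2}$$

$$\bar y_{k-1}=g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1},\qquad D_k=\max\{d_{k-1}^Ty_{k-1},\ \lambda|g_k^Td_{k-1}|\}.\tag{2.3}$$

The Cauchy–Schwarz inequality gives $\beta_k\ge0$.

We keep a reference index $a$. A randomized restart is made when the gradient is small and, since iteration $a$, either the gradient has dropped sharply or the iterate has moved far:

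$$\|g_k\|\le\varepsilon_2\quad\text{and}\quad\Big(\|g_k\|\le\|g_a\|^2\ \text{ or }\ \|x_k-x_a\|^2\ge\|g_a\|\Big).\tag{2.4}$$

The restart direction is

$$d_k=-g_k+\tau\|g_k\|\xi_k,\tag{2.5}$$

where $\xi_k$ is uniformly distributed on the unit sphere. The constants $\varepsilon_2$ and $\tau$ may be arbitrarily small. Since we study the infinite sequence, we omit a stopping test.

**Algorithm 2.1** (RDHS method)

**Step 1** Fix $0<\rho<\sigma<1$, $\lambda>1$, $\varepsilon_1>0$, $\varepsilon_2\in(0,1)$, $\tau\in(0,1/\lambda]$ and a cap $\bar\alpha\in(0,+\infty]$. Take $x_1$ with $g_1\ne0$. Set $k=a=1$ and $j=0$.

**Step 2** If (2.4) holds, define $d_k$ by (2.5), set $a=k$ and $j=j+1$, and go to Step 4.

**Step 3** If $k\le a+j$ and the second line of (2.1) applies with $\varphi_k>\beta_k$, set $d_k=-g_k$. Otherwise set $d_k=d_k^{DHS}$.

**Step 4** If $g_k\neq0$, choose a real $\alpha_k\in(0,\bar\alpha]$ that satisfies (1.4), and also (1.5) unless $\alpha_k=\bar\alpha$. Define $x_{k+1}$ by (1.2).

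If $g_k=0$, set $x_{k+1}=x_k+t\xi_k$, where $t$ is the first of $2^{-k},2^{-k-1},\dots$ such that

$$f(x_k+t\xi_k)\le f_k+2^{-k}(f_1-f_k).\tag{2.6}$$

**Step 5** Increase $k$ by one and return to Step 2.

For $\bar\alpha=+\infty$, the line search is exactly that of [3]. The displacement (2.6) occurs only where the DHS method would have stopped. In that case (2.4) holds and $d_k=0$, so the second line of (2.1) is never used with $g_{k-1}=0$.

We call $k$ a *random iteration* if (2.4) holds, and we list these iterations as $a_1<a_2<\cdots$.

The steplength $\alpha_k$ may depend on $f$, on the past and on $\xi_k$, but not on future random vectors. Formally, there is a filtration $(\mathcal F_k)_{k\ge0}$ such that $\xi_k$ and $x_{k+1}$ are $\mathcal F_k$-measurable and $\xi_k$ is independent of $\mathcal F_{k-1}$. We fix $\kappa=\kappa(n)\in(0,1]$ such that

$$\mathbb P(v^T\xi_k\le-\kappa)\ge\tfrac13\quad\text{for every unit vector }v.\tag{2.7}$$

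This is possible because $\mathbb P(v^T\xi_k<0)=\frac12$ and the distribution is rotation invariant.

The two basic estimates of [3] persist with the same constants.

**Lemma 2.1** Let $c_1=1-1/\lambda$ and $\bar c=1+2/\varepsilon_1+1/\lambda$. Whatever the steplengths, every direction of Algorithm 2.1 satisfies

$$g_k^Td_k\le-c_1\|g_k\|^2,\qquad\|d_k\|\le\bar c\|g_k\|.\tag{2.8}$$

**Proof** This is clear for $d_k=-g_k$, and it holds for (2.5) because $\tau\le1/\lambda$. For the three-term direction we repeat the calculation of [3]. Substituting (2.2) gives

$$g_k^Td_k=-\Big(1-\frac{g_k^Td_{k-1}}{D_k}\Big)\|g_k\|^2\le-c_1\|g_k\|^2 .$$

Next, $\|\bar y_{k-1}-y_{k-1}\|=\big|\|g_k\|-\|g_{k-1}\|\big|\le\|y_{k-1}\|$ and $D_k>\varepsilon_1\|d_{k-1}\|\|y_{k-1}\|$. Hence $\beta_k\|d_{k-1}\|\le2\|g_k\|/\varepsilon_1$. Finally, $|\varphi_k|\|g_{k-1}\|\le\|g_k\|/\lambda$. ∎

The extra test in Step 3 provides the following sign property.

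**Lemma 2.2** Let $a_j<k\le a_j+j$, and suppose that none of $a_j+1,\dots,k$ is a random iteration. If a vector $v$ satisfies $-v^Td_{k-1}\ge v^Tg_{k-1}\ge0$, then $-v^Td_k\ge v^Tg_k$.

**Proof** The case $d_k=-g_k$ is trivial. Otherwise $\beta_k\ge0$, $\varphi_k\le\beta_k$ and

$$d_k+g_k=\beta_k(d_{k-1}+g_{k-1})-(\beta_k-\varphi_k)g_{k-1}.$$

Both terms on the right have a nonpositive inner product with $v$. ∎

## 3 Convergence Analysis

Our standing assumption does not require a bounded level set.

**Assumption 3.1** The function $f$ is continuously differentiable and bounded below. There is $L>0$ such that $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'$ in $\Omega=\{x:f(x)\le f_1\}$.

Under this assumption the algorithm is well defined. If $g_k\neq0$, a minimizer of $f(x_k+\alpha d_k)-\rho\alpha g_k^Td_k$ over $0\le\alpha\le\bar\alpha$ exists and is admissible in Step 4. By induction, $f_k<f_1$ for $k\ge2$. Therefore (2.6) holds for small $t$, and all iterates lie in $\Omega$.

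We use the constants

$$\Delta=f_1-\inf f,\qquad\underline\alpha=\min\Big\{\bar\alpha,\frac{(1-\sigma)c_1}{L\bar c^2}\Big\},\qquad c_2=c_1\underline\alpha,\qquad\theta=\frac{\rho c_1}{\bar c}.$$

**Theorem 3.1** Suppose that Assumption 3.1 holds. Every run of Algorithm 2.1 satisfies

$$\sum_{k\ge1}\|g_k\|^2\le\frac{2\Delta}{\theta c_2},\qquad\text{and hence}\qquad\lim_{k\to\infty}\|g_k\|=0.\tag{3.1}$$

There are infinitely many random iterations. If $a(k)$ is the last one not exceeding $k$, then $\|x_k-x_{a(k)}\|\to0$. If $\bar\alpha<+\infty$, then also $\|s_k\|\to0$.

**Proof** Let $g_k\ne0$. If (1.5) holds, then

$$(1-\sigma)c_1\|g_k\|^2\le d_k^Ty_k\le L\alpha_k\bar c^2\|g_k\|^2 .$$

Otherwise $\alpha_k=\bar\alpha$. In both cases, (2.8) and (1.4) yield

$$\alpha_k\ge\underline\alpha,\qquad\|s_k\|\ge c_2\|g_k\|,\qquad\min\{-g_k^Ts_k,\ f_k-f_{k+1}\}\ge\theta\|g_k\|\|s_k\|.\tag{3.2}$$

Together with (2.6), this gives for every $k$

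$$f_{k+1}\le f_k-\theta c_2\|g_k\|^2+2^{-k}\Delta.\tag{3.3}$$

Summation proves (3.1).

If the reference index $a$ were eventually constant, (2.4) would hold for large $k$. Indeed, its first alternative would hold if $g_a\ne0$, and its second if $g_a=0$. So there are infinitely many random iterations.

For large $k$ we have $\|g_k\|\le\varepsilon_2$. Then either $k=a(k)$, or the failure of (2.4) gives $\|x_k-x_{a(k)}\|^2<\|g_{a(k)}\|$, which tends to zero.

Finally, $\|s_k\|\le\bar\alpha\bar c\|g_k\|+2^{-k}$ when $\bar\alpha$ is finite. ∎

We now study the iteration where the Hessian is close to a fixed symmetric matrix $H$ with

$$\lambda_{\min}(H)=-\gamma<0 .$$

Let $H^\dagger$ be its pseudoinverse, $P$ the orthogonal projector onto $\ker H$, and $\mu>0$ the smallest absolute value of a nonzero eigenvalue. Put

$$\nu=\frac{\theta c_2}4,\qquad M=\nu+\frac1{2\mu},\qquad\Lambda=\frac{4M}{\theta^2},$$

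and define the quadratic forms

$$Q(w)=\tfrac12w^TH^\dagger w,\qquad W(w)=\nu\|w\|^2-Q(w)-\Lambda\|Pw\|^2 .$$

Then

$$W(w)\le M\|w\|^2-\Lambda\|Pw\|^2.\tag{3.4}$$

We call a closed ball $B$ an *$(H,\omega)$-ball* if $f$ is $C^2$ near $B$ and $\|\nabla^2f-H\|\le\omega$ on $B$. For $x,x+s\in B$ we then have

$$\|g(x+s)-g(x)-Hs\|\le\omega\|s\|,\qquad\Big|f(x+s)-f(x)-g(x)^Ts-\tfrac12s^THs\Big|\le\tfrac\omega2\|s\|^2.\tag{3.5}$$

The next lemma shows that, inside such a ball, the gradient cannot leave the cone $\{W\ge0\}$.

**Lemma 3.1** Suppose that Assumption 3.1 holds. There is $\omega_0>0$, depending only on $\mu,\theta,c_2$, with the following property. Let $x_k,x_{k+1}$ lie in an $(H,\omega)$-ball with $\omega\le\omega_0$. If $g_k\ne0$ and $W(g_k)\ge0$, then

$$\|s_k\|\le\frac4{\mu\theta}\big(\|g_k\|+\|g_{k+1}\|\big),\tag{3.6}$$

$$W(g_{k+1})\ge W(g_k)+\frac\nu2\big(\|g_k\|^2+\|g_{k+1}\|^2\big).\tag{3.7}$$

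**Proof** Let $\omega\le\min\{1,\mu\theta/4\}$. By (3.4), $\|Pg_k\|\le\frac\theta2\|g_k\|$. Hence (3.2) gives

$$\theta\|g_k\|\|s_k\|\le-g_k^Ts_k\le\tfrac\theta2\|g_k\|\|s_k\|+\|g_k\|\|(I-P)s_k\| .$$

It follows that $\|Hs_k\|\ge\mu\|(I-P)s_k\|\ge\frac{\mu\theta}2\|s_k\|$. By (3.5), $\|y_k\|\ge\frac{\mu\theta}4\|s_k\|$, which proves (3.6).

Write $g_{k+1}=g_k+Hs_k+e$ with $\|e\|\le\omega\|s_k\|$, and put $S=\|g_k\|^2+\|g_{k+1}\|^2$. We expand both sides of $Q(g_{k+1}-e)=Q(g_k+Hs_k)$, using $H^\dagger H=I-P$. This gives

$$Q(g_{k+1})-Q(g_k)=\Big(g_k^Ts_k+\tfrac12s_k^THs_k\Big)-(Pg_k)^Ts_k+e^TH^\dagger g_{k+1}-Q(e).$$

By (3.5) and (3.2), the bracket is at most $-\theta\|g_k\|\|s_k\|+\frac\omega2\|s_k\|^2$. The next term is at most $\frac\theta2\|g_k\|\|s_k\|$. By (3.6), each of $\omega\|s_k\|^2$, $|e^TH^\dagger g_{k+1}|$ and $|Q(e)|$ is at most a constant times $\omega S$. Thus, for a constant $C_0$ depending only on $\mu$ and $\theta$,

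$$Q(g_{k+1})-Q(g_k)\le-\tfrac\theta2\|g_k\|\|s_k\|+C_0\omega S\le-2\nu\|g_k\|^2+C_0\omega S .$$

Since $Pg_{k+1}-Pg_k=Pe$, after enlarging $C_0$ we also have

$$\|Pg_{k+1}\|^2-\|Pg_k\|^2\le\|e\|\big(\|g_k\|+\|g_{k+1}\|\big)\le C_0\omega S .$$

Consequently,

$$W(g_{k+1})-W(g_k)\ge\big(\nu-(1+\Lambda)C_0\omega\big)S,$$

and (3.7) follows when $\omega$ is small enough. ∎

Outside this cone, a decrease of $f$ limits the size of the gradient.

**Lemma 3.2** Let $x,x+s$ lie in an $(H,\omega)$-ball, and suppose that $f(x+s)\le f(x)$ and $W(g(x+s))<0$. Put $z=\|g(x)\|+\omega\|s\|$. Then

$$\|g(x+s)\|^2\le C_1z\,(z+\|s\|),\qquad C_1=\nu^{-1}\max\Big\{2,\ \Lambda+\frac1{2\mu}\Big\}.$$

**Proof** By (3.5), $g(x+s)=Hs+r$ with $\|r\|\le z$. Also by (3.5), the decrease of $f$ gives $\frac12s^THs\le z\|s\|$. Therefore

$$Q(g(x+s))=\tfrac12s^THs+r^T(I-P)s+Q(r)\le2z\|s\|+\frac{z^2}{2\mu},\qquad\|Pg(x+s)\|\le z .$$

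Substituting these bounds into $W(g(x+s))<0$ proves the claim. ∎

We can now show that one favourable random direction forces the iterates away, whichever admissible steplengths follow.

**Theorem 3.2** Suppose that Assumption 3.1 holds, and let $H$ be symmetric with $\lambda_{\min}(H)=-\gamma<0$. There are constants $\omega\in(0,\gamma\kappa)$, $\varepsilon_3>0$, $C\ge1$, $q>1$ and $T\in\mathbb N$, depending only on $H$, $L$ and the parameters of the algorithm, with the following property.

Let $v$ be a unit vector with $Hv=-\gamma v$. Let $a=a_j$ be a random iteration such that

$$j\ge T,\qquad0<\|g_a\|\le\varepsilon_3,\qquad v^Tg_a\ge0,\qquad v^T\xi_a\le-\kappa.\tag{3.8}$$

If $x_a,\dots,x_k$ lie in one $(H,\omega)$-ball, then

$$C\|g_k\|\ge\max\big\{q^{k-a}\|g_a\|,\ \|x_k-x_a\|\big\}.\tag{3.9}$$

**Proof** *Choice of the constants.* Put $\eta=\gamma\underline\alpha\kappa\tau/2$ and $q_1=1+\gamma\underline\alpha/2$. For $K>0$, let

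$$K_1=\frac{2\bar cK}\gamma,\qquad K_2=C_1(1+\eta^{-1}+K_1).$$

Since $K_2$ is affine in $K$, we can fix $K\ge1/(\kappa\tau)$ such that

$$K_2(1+\eta^{-1})\le K^2.\tag{3.10}$$

Then choose a positive $\omega<\min\{\omega_0,\gamma\kappa\}$, a positive $\varepsilon_3$ and an integer $T$ with

$$\omega K_1\le1,\qquad\omega K_1K_2\le\tfrac12,\qquad\varepsilon_3<\min\{\eta,(2K_1K_2)^{-2}\},\qquad\eta q_1^T>2K_2.\tag{3.11}$$

The case $k=a$ is trivial, so let $k>a$. Let $b$ be the first index in $(a,k]$ with $W(g_b)\ge0$, and put $b=k$ if there is none.

*The iterations before $b$.* Write $u_i=v^Tg_i$ and $p_i=-v^Td_i$. We prove by induction that, for $a\le i<b$,

$$p_i\ge u_i\ge0,\qquad0<\|g_i\|\le Kp_i,\qquad i\text{ is not a random iteration if }i>a.\tag{3.12}$$

For $i=a$, this follows from $p_a\ge u_a+\kappa\tau\|g_a\|$.

Let $a<i\le b$, and suppose that (3.12) holds for all indices $l$ with $a\le l<i$. For these indices,

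$$\|s_l\|\le\alpha_l\bar cKp_l=K_1\cdot\tfrac\gamma2\alpha_lp_l .$$

So (3.5) and $\omega K_1\le1$ give

$$u_{l+1}-u_l\ge\gamma\alpha_lp_l-\omega\|s_l\|\ge\tfrac\gamma2\alpha_lp_l\ge\|s_l\|/K_1 .$$

In particular, $u_{a+1}\ge\eta\|g_a\|$ and $u_{l+1}\ge q_1u_l$. Hence

$$u_i\ge\eta q_1^{\,i-a-1}\|g_a\|,\qquad\|x_i-x_a\|\le K_1u_i.\tag{3.13}$$

Suppose now that $i<b$. Then $W(g_i)<0$. Also $f_i\le f_a$, because none of $g_a,\dots,g_{i-1}$ vanishes. We apply Lemma 3.2 to $x_a$ and $x_i$. By (3.13),

$$z\le\|g_a\|+\omega K_1u_i\le(1+\eta^{-1})u_i,$$

and therefore

$$u_i^2\le\|g_i\|^2\le K_2\,z\,u_i .$$

The second bound on $z$ and (3.10) give $\|g_i\|\le Ku_i$. The first bound on $z$ and (3.11) give $u_i\le K_2\|g_a\|+u_i/2$, that is,

$$u_i\le2K_2\|g_a\| .$$

Combining this with (3.13) and (3.11), we obtain

$$i-a\le T\le j,\qquad\|g_i\|\ge\eta\|g_a\|>\|g_a\|^2,\qquad\|x_i-x_a\|^2\le(2K_1K_2)^2\|g_a\|^2<\|g_a\| .$$

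The reference index is still $a$, so (2.4) fails at iteration $i$. Lemma 2.2 applies and gives $p_i\ge u_i$. This completes the induction.

In particular, (3.13) holds for $i=b$. Since $u_b\le\|g_b\|$,

$$\|g_b\|\ge\eta q_1^{\,b-a-1}\|g_a\|>0,\qquad\|x_b-x_a\|\le K_1\|g_b\|.\tag{3.14}$$

If $b=k$, these inequalities have the required form.

*The iterations from $b$ on.* Let $b<k$, so that $W(g_b)\ge0$. Lemma 3.1 applies successively at $i=b,\dots,k-1$, because (3.7) gives $W(g_{i+1})>0$ and thus $g_{i+1}\ne0$. It does not matter whether some of these iterations are random.

Put $q_2=(1+\nu/(2M))^{1/2}$. By (3.7) and (3.4), $W(g_{i+1})\ge q_2^2W(g_i)$. Hence, for $b\le i<k$,

$$\tfrac\nu2\|g_i\|^2\le W(g_{i+1})\le q_2^{-2(k-i-1)}W(g_k)\le q_2^{-2(k-i-1)}M\|g_k\|^2 .$$

With $C_2=q_2\sqrt{2M/\nu}$, it follows that

$$\|g_i\|\le C_2q_2^{-(k-i)}\|g_k\|\qquad(b\le i\le k).\tag{3.15}$$

Summing (3.6), we get

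$$\|x_k-x_b\|\le\frac{8C_2}{\mu\theta(1-q_2^{-1})}\|g_k\| .$$

This inequality, (3.14), and (3.15) with $i=b$ prove (3.9) with $q=\min\{q_1,q_2\}$ and a suitable $C$. ∎

We use the following consequence of Lévy's extension of the Borel–Cantelli lemmas.

**Lemma 3.3** (see [18, Section 12.15]) Let $A_k\in\mathcal F_{k-1}$ and $E_k\in\mathcal F_k$ satisfy $\mathbb P(E_k\mid\mathcal F_{k-1})\ge\frac13$. Almost surely, if $A_k$ occurs infinitely often, then so does $A_k\cap E_k$.

Our main result is the following.

**Theorem 3.3** Suppose that Assumption 3.1 holds, and let $\{x_k\}$ be generated by Algorithm 2.1. Then $\lim\|g_k\|=0$. If $\bar\alpha<+\infty$, the following statements hold with probability one.

(i) No cluster point of $\{x_k\}$ is a strict saddle.

(ii) Suppose that $\nabla^2f$ exists and is bounded and uniformly continuous on $\{x:\operatorname{dist}(x,\Omega)<r_0\}$ for some $r_0>0$. This is so whenever $f$ is $C^2$ and $\Omega$ is bounded. Then

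$$\liminf_{k\to\infty}\lambda_{\min}(\nabla^2f(x_k))\ge0.\tag{3.16}$$

If $\bar\alpha=+\infty$, both statements hold almost surely on the event $\{\|s_k\|\to0\}$.

**Proof** By Theorem 3.1, it suffices to prove (i) and (ii) almost surely on the event $\{\|s_k\|\to0\}$, for any $\bar\alpha$.

Fix a symmetric $H$ with $\lambda_{\min}(H)=-\gamma<0$ and a corresponding unit eigenvector $v$. Let $\omega=\omega(H)$ and the other constants be those of Theorem 3.2. For $R>0$, let $U(H,R)$ be the set of $x$ such that $f$ is $C^2$ near the closed ball $\bar B(x,R)$ and $\|\nabla^2f-H\|<\omega$ on that ball. This set is open.

*Claim. For each $R>0$, almost surely on $\{\|s_k\|\to0\}$, only finitely many iterates belong to $U(H,3R)$.*

Suppose that $\|s_k\|\to0$ and that $x_k\in U(H,3R)$ infinitely often. Since $\|x_k-x_{a(k)}\|\to0$, infinitely many random iterations take place in $U(H,2R)$. Hence at least one of the following $\mathcal F_{k-1}$-measurable events occurs infinitely often:

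$$A_k^0=\{k\text{ is a random iteration},\ g_k=0,\ x_k\in U(H,2R)\},$$

$$A_k=\{k\text{ is a random iteration},\ g_k\ne0,\ x_k\in U(H,R)\}.$$

Suppose that $A_k^0$ occurs infinitely often. By (2.7) and Lemma 3.3, almost surely it occurs infinitely often together with $v^T\xi_k\le-\kappa$. For large such $k$, we have $x_{k+1}\in U(H,R)$, and (3.5) gives

$$v^Tg_{k+1}\ge(\gamma\kappa-\omega)\|s_k\|>0 .$$

Moreover, $k+1$ is a random iteration, because $\|g_{k+1}\|\le\varepsilon_2$ and the reference gradient is zero. So $A_{k+1}$ occurs. Thus, apart from a null set, $A_k$ occurs infinitely often in either case.

Put $v_k=v$ if $v^Tg_k\ge0$, and $v_k=-v$ otherwise. This vector is $\mathcal F_{k-1}$-measurable. We apply Lemma 3.3 with $E_k=\{v_k^T\xi_k\le-\kappa\}$. Since $g_k\to0$, almost surely there are arbitrarily large random iterations $a$ that satisfy $x_a\in U(H,R)$ and (3.8), with $v_a$ in place of $v$.

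For such an $a$, Theorem 3.2 applies in the ball $\bar B(x_a,R)$. The iterates must leave this ball, since otherwise (3.9) would contradict $g_k\to0$. Let $x_{k+1}$ be the first iterate after $x_a$ outside it. Then (3.9) gives

$$R<\|x_k-x_a\|+\|s_k\|\le C\|g_k\|+\|s_k\|.\tag{3.17}$$

Here $k\ge a$ is arbitrarily large, and the right side tends to zero. This contradiction proves the claim.

The open sets $\{A:\|A-H\|<\omega(H)\}$ cover the symmetric matrices that have a negative eigenvalue. Select a countable subcover, with centres $H_1,H_2,\dots$. Outside one null set, the claim holds for all $H_m$ and all rational $R>0$.

If a strict saddle $\bar x$ were a cluster point, we could choose $m$ with $\|\nabla^2f(\bar x)-H_m\|<\omega(H_m)$. For small rational $R$, the open set $U(H_m,3R)$ would contain $\bar x$, and hence infinitely many iterates. This proves (i).

If (3.16) failed, the Hessians $\nabla^2f(x_k)$ would converge along a subsequence to a matrix $A$ with a negative eigenvalue. Choose $m$ with $\|A-H_m\|<\omega(H_m)$. By uniform continuity, the tail of this subsequence would lie in $U(H_m,3R)$ for some rational $R>0$. This proves (ii). ∎

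We now draw conclusions that need no cap. The *Łojasiewicz inequality* holds at $\bar x$ if there are $c>0$ and $\vartheta\in(0,1)$ such that $|f(x)-f(\bar x)|^\vartheta\le c\|g(x)\|$ near $\bar x$. It holds everywhere for real analytic functions (see [19]), and with $\vartheta=\frac12$ at nondegenerate stationary points of $C^2$ functions.

**Corollary 3.1** Suppose that Assumption 3.1 holds, and let $\bar\alpha\in(0,+\infty]$ be arbitrary.

(i) The probability that $\{x_k\}$ converges to a strict saddle is zero.

(ii) Let $f$ be $C^2$ and $\Omega$ be bounded, and let the Łojasiewicz inequality hold at every stationary point in $\Omega$. Then $\{x_k\}$ converges to a stationary point $x^*$, and almost surely $\nabla^2f(x^*)\succeq0$.

(iii) Let $f$ be $C^2$ and $\Omega$ be bounded, and let all stationary points in $\Omega$ be nondegenerate. Then almost surely $\{x_k\}$ converges R-linearly to a strict local minimizer. Moreover, before the first index with $\|g_k\|<\varepsilon$, there are $O(\log\log(1/\varepsilon))$ random iterations and $O((\log\log(1/\varepsilon))^2)$ indices with $d_k\ne d_k^{DHS}$. The constants depend on the run.

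**Proof** A convergent sequence has $\|s_k\|\to0$, so (i) follows from Theorem 3.3.

For (ii) we follow the argument of Absil, Mahony and Andrews [19], allowing for the displacements (2.6). By (3.3), $f_k$ converges to some $\bar f$. The cluster points form a compact set of stationary points with value $\bar f$. Put $r_k=f_k-\bar f$. A finite covering gives $c>0$ and $\vartheta\in(0,1)$ such that

$$|r_k|^\vartheta\le c\|g_k\|\quad\text{for all large }k .$$

For such $k$ we have $r_k\ge0$. Indeed, $r_k<0$ would imply $g_k\ne0$ and $r_{k+1}<r_k$, and repeating this would contradict $r_k\to0$.

If $g_k\neq0$, then $r_k>r_{k+1}\geq 0$, and (3.2) and concavity give

$$\theta\|s_k\|\le c\,r_k^{-\vartheta}(r_k-r_{k+1})\le\frac c{1-\vartheta}\big(r_k^{1-\vartheta}-r_{k+1}^{1-\vartheta}\big).$$

If $g_k=0$, then $r_k=0$, $\|s_k\|\le2^{-k}$ and $r_{k+1}\le2^{-k}\Delta$. The increases of $r_k^{1-\vartheta}$ are therefore summable, and so are its decreases. Hence $\sum\|s_k\|<\infty$. Now (ii) follows from (i) and (3.1).

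In (iii), the limit $x^*$ almost surely has a positive definite Hessian. Near $x^*$, the quantities $r_k$, $\|g_k\|^2$ and $\|x_k-x^*\|^2$ are then comparable. So (3.3) gives $r_{k+1}\le(1-c')r_k+2^{-k}\Delta$ for some $c'\in(0,1)$ and all large $k$. This proves R-linear convergence.

If some gradient vanishes, both counts in (iii) are bounded. Otherwise $f_k$ decreases, so $\|x_k-x_a\|=O(\sqrt{r_a})=O(\|g_a\|)$ for $k\ge a$ and $a$ large. The second alternative in (2.4) therefore fails eventually, and $\|g_{a_{j+1}}\|\le\|g_{a_j}\|^2$ for large $j$. This gives the first count. The second follows because the $j$-th random iteration alters at most $j+1$ directions. ∎

**Remark 3.1** With a finite cap, the escape can be quantified. Let $a=a_j$ satisfy $j\ge T$, $0<\|g_a\|\le\varepsilon_3$ and $x_a\in U(H,R)$. With conditional probability at least $\frac13$, (3.8) holds for $v$ or $-v$. In that case (3.9) shows that the iterates leave $\bar B(x_a,R)$ within $O(1+\log(1/\|g_a\|))$ iterations. By (3.17) and (3.2), $f$ has then decreased by at least $\theta c_2R^2/(C+\bar\alpha\bar c)^2$.

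**Remark 3.2** The formula (2.1) enters the analysis only through Lemmas 2.1 and 2.2. Theorem 3.3 therefore remains true if Step 3 produces any directions that satisfy (2.8) and do not depend on future random vectors, provided it takes $d_k=-g_k$ when $k\le a+j$.

## 4 Two Examples

We report no numerical experiments. Instead we show that the original method does not have the properties proved above, and that the condition on the steps in Theorem 3.3 is needed. Points of $\mathbb R^2$ are written $x=(u,w)$.

**Proposition 4.1** Let

$$f(u,w)=\tfrac12(u-w^2)^2+F(w^2),\qquad F(t)=\int_0^t(z-1)^2(16z-1)\,dz .$$

This polynomial has bounded level sets, and the origin is a nondegenerate strict saddle. For all $\lambda>1$, $\varepsilon_1>0$ and $0<\rho<\sigma<1$, there is a nonempty open set of starting points from which the DHS method of [3], with suitable Wolfe steplengths, generates an infinite sequence converging to the origin.

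**Proof** The level sets are bounded because $F(t)\to+\infty$ as $t\to+\infty$. We have $F(1)=1$, $g(u,0)=(u,0)$ and $\nabla^2f(0)=\operatorname{diag}(1,-2)$.

Take $x_1=(t^2,t)$ with $t>1$. Then $g_1=(0,\zeta)$, where $\zeta=2tF'(t^2)>0$ tends to zero as $t\downarrow1$. The step along $d_1=-g_1$ to $x_2=(t^2,0)$ satisfies

$$f_1-f_2=F(t^2)-\tfrac12t^4\to\tfrac12,\qquad-g_1^Ts_1=\zeta t\to0,$$

$$g_2^Td_1=0,\qquad\frac{d_1^Ty_1}{\|d_1\|\|y_1\|}\le\frac\zeta{t^2}\to0 .$$

For $t$ close to $1$, the conditions (1.4) and (1.5) and the restart inequality in (2.1) thus hold strictly. By continuity they hold for all starting points near $(t^2,t)$, if $\alpha_1$ is chosen so that $x_2$ lies on the $u$-axis.

Then $d_2=-g_2$, and all later gradients and directions are parallel to this axis, on which $f=u^2/2$. Choose $x_{k+1}=\sigma x_k$ for $k\ge2$. Condition (1.5) holds with equality, and (1.4) holds because $\rho<(1+\sigma)/2$. The gradients never vanish, and $x_k\to0$. ∎

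On the same polynomial, Corollary 3.1(ii) shows that the RDHS method almost surely converges to a second-order stationary point from every nonstationary starting point.

**Proposition 4.2** Let $\rho<\frac12$ and $\bar\alpha=+\infty$. There are a function $f\in C^\infty(\mathbb R^2)$ with bounded level sets, a starting point, and a rule for selecting Wolfe steplengths such that, almost surely, a strict saddle is a cluster point of Algorithm 2.1.

**Proof** Put $\Theta=\arcsin\tau<\pi/2$. The signed angle between the direction (2.5) and $-g_k$ is a Lipschitz function of $\xi_k$ with range $[-\Theta,\Theta]$. So it falls in any subinterval with probability at least a constant times the length of that subinterval.

*The function.* Let $t_1$ be large, depending on $\rho$ and $\tau$, and let $t_i=1+2^{-i}$ for $i\ge2$. Choose disjoint closed intervals $J_i\subset(1,\infty)$ centred at $t_i$, with $J_1=[t_1-1,t_1+1]$. Choose disjoint closed intervals $I_i\subset(0,\tau/4)$ shrinking to $0$. All these intervals have positive length.

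Let $\varepsilon_2/2\ge h_1>h_2>\cdots>0$ tend to zero fast enough. Sums of cutoff functions with disjoint supports then give $C^\infty$ functions $\phi$ and $\psi$ with

$$\phi=h_{2i}\ \text{ on }I_i,\qquad\psi(t)=h_{2i-1}\big(1+(t-t_i)^2\big)\ \text{ on }J_i,$$

and with all derivatives of $\phi$ vanishing at $0$. We may also arrange that $\psi(t)\to+\infty$ as $t\to+\infty$. Let $f\in C^\infty$ equal $\phi(u)-w^2$ for $\|x\|\le\frac12$ and $\psi(\|x\|)$ for $\|x\|\ge1$. The origin is a strict saddle of $f$.

Let $S_i$ be the circle $\|x\|=t_i$, and let $T_i$ be the middle third of $I_i\times\{0\}$. The gradient vanishes on these sets, so every step that ends on one of them satisfies (1.5).

*Admissible moves.* Choose thresholds $2=k_1<k_2<\cdots$ large enough for the three statements below. In each case, iteration $k$ is a displacement of length at most $2^{-k}$. Almost surely it gives $0<\|g_{k+1}\|\le\min\{\varepsilon_2,2^{1-k}\}$, so that $k+1$ is a random iteration. We consider the ray from $x_{k+1}$ along $d_{k+1}$.

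(a) Let $x_k\in S_i$ with $k\ge k_i$, and put $\delta=\operatorname{dist}(x_{k+1},S_i)\le2^{-k}$. If $\delta/t_i$ is small, the ray meets $S_i$ within distance $2\delta/\cos\Theta$. The step to that point decreases $f$ by $h_{2i-1}\delta^2$, while
$$-g_{k+1}^Ts_{k+1}=(2+o(1))h_{2i-1}\delta^2\qquad(\delta/t_i\to0),$$
uniformly in the direction. Since $\rho<\frac12$, this step is admissible. For $i=1$, the smallness of $\delta/t_1$ comes from the choice of $t_1$.

(b) Let $x_k\in S_i$ with $k\ge k_{i+1}$. If the ray meets $T_i$, the step to $T_i$ is admissible. Indeed, it decreases $f$ by at least $h_{2i-1}-h_{2i}$, while $-g_{k+1}^Ts_{k+1}=O(2^{-k})$.

(c) Let $x_k\in T_i$ with $k\ge k_{i+1}$. Then $\|x_{k+1}\|\le\frac13$, and $-g_{k+1}$ is vertical and points away from the $u$-axis. The ray meets $S_{i+1}$ at a point with $|w|\ge\frac23\cos\Theta$. The step to that point decreases $f$ by at least $h_{2i}-h_{2i+1}-4^{-k}$, while $-g_{k+1}^Ts_{k+1}=O(2^{-k})$. So it is admissible.

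*The run.* Start at $(0,t_1+\frac12)$ and step to $(0,t_1)\in S_1$, which is admissible because $\rho<\frac12$. On $S_i$, use move (b) when it is available and move (a) otherwise. On $T_i$, use move (c).

During the stay near $S_i$, the total displacement is $O(2^{-k_i})$. If $t_1$ and the thresholds are large enough, $|w|\ge\frac12\cos\Theta$ throughout the stay. Thus $T_i$ is seen from $x_{k+1}$ under an angle bounded below by a positive constant depending on $i$.

With conditional probability at least $\frac12$, the displacement leads outside the circle. Then $-g_{k+1}$ points to the origin, and $T_i$ lies within the angle $\Theta$ of this direction. Hence each attempt with $k\ge k_{i+1}$ makes move (b) available with conditional probability bounded below by a positive constant depending on $i$.

Almost surely, therefore, every $T_i$ is visited, and the origin is a cluster point. ∎

Finally, no choice of descent directions can guarantee convergence to a local minimizer for all Wolfe steps. Take $f(x)=x^3+x^4$ and $x_1>0$, and choose $x_{k+1}\in(0,x_k)$ with $f'(x_{k+1})=\sigma f'(x_k)$. These steps satisfy (1.5), and they satisfy (1.4) because $f$ is convex on $[0,\infty)$. The iterates converge to the inflection point $0$.
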